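# Similarity search among uniquely labeled trees: the optimal hashing exponent, and an exponent independent of the height

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study near neighbor search among $N$ weighted, unordered trees of uniform height $h$ with distinct leaf labels, under the recursive Earth Mover's Distance of Gollapudi and Panigrahy. The task is to find a tree within distance $1-\epsilon$ of a query that has a neighbor within distance $\delta$. The known query exponent grows like $2^h$, and its analysis needs $\epsilon$ to be doubly exponentially small in $h$. We obtain query time $(N/\epsilon)^{\rho^*}$ with $\rho^*=h\ln\frac1{1-\delta}/\ln\frac1\epsilon$, for all $h$ and all $0<\epsilon<1-\delta<1$. We prove that $\min\{1,\rho^*\}$ is the optimal exponent of locality-sensitive hashing with collision bounds that do not depend on the size of the trees. It follows that the distance has $L_1$ distortion exactly $h$. We then use data-dependent hashing to obtain query time $N^{O(1/c)}$, where $c=(1-\epsilon)/\delta$ and the constant is absolute. This gives constant-factor search in sublinear time at every height. Both time bounds omit a fixed polynomial in the tree size, $\log N$ and $1/(1-\epsilon)$.

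## 1 Introduction

Many data objects are nested collections. A document groups words into paragraphs and paragraphs into sections, and a file system groups files into directories. Often the names and the order of the groups are incidental, and only the grouping and the items matter. Such an object is an unordered tree with labels at the leaves. A natural way to compare two of them is to lay one over the other as well as possible and measure the weight of the leaves that disagree.

Searching a large collection under this distance calls for sketches that tend to match on similar trees and to differ on dissimilar ones. For flat sets, min-hashing provides such sketches. For trees, a sketch must notice a regrouping at any level while tolerating a few changed leaves, although those leaves disturb every level at once. In this work we determine how much the height costs a sketch that is chosen without seeing the data. We also show that a sketch adapted to the data can avoid this cost.

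### 1.1 Related Work

Gollapudi and Panigrahy [10] introduced the distance and sketched a tree by passing two min-hashes from each node to its parent. For trees of height $h$ and degree $n$ with distinct leaf labels, their Theorems 3 and 4 bound the matching probabilities at distance $\delta$ and at similarity $\epsilon$ by

$$p_1\ge\frac{(1-\delta)^{2^{h-1}}}{2^{2^h-1}},\qquad p_2\le c_1\,c_2^{3^h}\,\epsilon\log\tfrac1\epsilon\,\big(\log\tfrac n\epsilon\big)^{2^{h-1}-2},$$

with constants $c_1,c_2$. Their main result, Theorem 5, treats $h$ as a small constant and gives the query exponent $O\big((1-\log(1-\delta))/\log(1/\epsilon)\big)$. The hidden factor is of order $2^h$. The bound on $p_2$ is below one only if $\epsilon$ is doubly exponentially small in $h$, and for $h\ge3$ it worsens with the degree. At height two they obtain $O(\delta/\log(1/\epsilon))$. Later work modified recursive min-hashing and applied it to texts and merge trees [8, 15, 22]. We know of no later improvement of the search exponent for this distance.

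At height one the problem is set similarity search. There Christiani and Pagh [9] obtained the exponent $\ln\frac1{1-\delta}/\ln\frac1\epsilon$ together with a matching lower bound. Our first data structure uses their branching process. Our lower bound follows the noise stability method of O'Donnell, Wu and Zhou [18], with new noise operators that regroup one level of a tree.

The distance is an instance of the nested distance of Pflug and Pichler [19]. A linear dependence on the number of levels also arises when adapted total variation is compared with total variation [1]. In that setting the internal nodes have identities.

Andoni, Indyk and Krauthgamer [2] showed, for the Ulam metric, that search can beat the $L_1$ distortion. Our second data structure belongs to the line of work on data-dependent hashing [3, 4] and average distortion [14, 20]. Its guarantee has the form used by Jayaram, Waingarten and Zhang [13]. They treat a single level of Earth Mover's Distance over $\ell_p$, $1\le p\le 2$, with approximation nearly logarithmic in the set size.

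### 1.2 Contributions of this study

We keep the assumptions of [10]: all leaves have depth $h$, and no label is repeated within a tree. Degrees and weights are arbitrary. In this summary we omit a fixed polynomial in the tree size, $\log N$ and $1/(1-\epsilon)$.

First, we sketch a tree by walking down from the root and sampling one label at each level. For all $0<\epsilon<1-\delta<1$ this gives query time $(N/\epsilon)^{\rho^*}$ and space $N(N/\epsilon)^{\rho^*}$, where

$$\rho^*=\frac{h\ln(1/(1-\delta))}{\ln(1/\epsilon)}$$

(Theorem 1). Compared with Theorem 5 of [10], the factor of order $2^h$ becomes $h$ and the additive term in the numerator disappears. The degree plays no role in the exponent, and $\epsilon$ need not be small. The factor $\epsilon^{-\rho^*}$ is the customary overhead from rounding the key length to an integer.

Second, we show that $\min\{1,\rho^*\}$ is exactly the best exponent of locality-sensitive hashing, for collision bounds that hold at all tree sizes (Theorem 2). In particular, no such family separates near from far trees once $(1-\delta)^h\le\epsilon$. The $L_1$ distortion of the distance is exactly $h$ (Corollary 1).

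Third, we remove the height from the exponent by hashing relative to a random tree of the database. For approximation factor $c=(1-\epsilon)/\delta$ we obtain query time $N^{O(1/c)}$ and space $N^{1+O(1/c)}$, with an absolute constant (Theorem 3). For example, take $\epsilon=1/2$ and a small fixed $\delta$. Then Theorem 2 rules out locality-sensitive hashing for $h\ge1/\delta$, while Theorem 3 gives exponent $O(\delta)$ for all $h$.

## 2 Models and Definitions

Labels come from a finite universe $U$. A *tree* is rooted and unordered, and has at most $n$ leaves. All leaves are at depth $h\ge1$ and carry distinct labels. Every node other than the root has a positive weight, and the weights of the children of an internal node sum to one. We identify a leaf with its label and a node with its subtree. The distance $d$ is defined in Section 3.

**Definition 1.** Let $0<\epsilon<1-\delta<1$. The *$(\delta,\epsilon)$-near neighbor problem* is to preprocess $N\ge2$ trees for the following queries. Given a tree $Q$ within distance $\delta$ of some database tree, report with probability at least $2/3$ a database tree within distance $1-\epsilon$ of $Q$.

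**Definition 2** ([11])**.** A random function $H$ on trees is *$(\delta,1-\epsilon,p_1,p_2)$-sensitive* if $\Pr[H(S)=H(T)]$ is at least $p_1$ whenever $d(S,T)\le\delta$, and at most $p_2$ whenever $d(S,T)>1-\epsilon$. Its *exponent* is $\ln(1/p_1)/\ln(1/p_2)$.

We count operations on real numbers and use dictionaries with constant expected access time. Random choices are ideal; each is drawn on first use and then stored. Time and space bounds are expectations. The notation $\tilde O$ hides a fixed polynomial in $n$, $h$, $\log N$ and $1/(1-\epsilon)$. For vectors of weights, $\|\cdot\|$ is the $\ell_1$ norm and $z(A)=\sum_{x\in A}z(x)$.

We use the following weighted min-hash [6, 7, 16]. Draw independent rate-one exponential variables $E_x$. For a probability vector $p$, let $MH(p)=\arg\min_x E_x/p(x)$. Then $MH(p)$ has law $p$.

Both $MH(p)$ and $MH(q)$ equal $x$ if $E_x/\min(p(x),q(x))<E_y/\max(p(y),q(y))$ for all $y\ne x$. Writing $\omega=\sum_x\min(p(x),q(x))=1-\frac12\|p-q\|$, we get

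$$\Pr[MH(p)=MH(q)=x]\ge\frac{\min(p(x),q(x))}{2-\omega}. \tag{1}$$

The same probability is at most $\min(p(x),q(x))$. Summing over $x$ gives

$$\tfrac12\|p-q\|\le\Pr[MH(p)\ne MH(q)]\le\|p-q\|. \tag{2}$$

## 3 Similarity measures for trees

When we compare two nodes $u,v$ of equal height, their children are called $u_i$ and $v_j$, with weights $\alpha_i$ and $\beta_j$. A *flow* is a matrix $f\ge0$ with $\sum_jf_{ij}\le\alpha_i$ and $\sum_if_{ij}\le\beta_j$.

**Definition 3** ([10])**.** Two leaves have similarity $1$ if their labels agree and $0$ otherwise. For internal nodes,

$$sim(u,v)=\max_{f}\sum_{ij}f_{ij}s_{ij},\qquad s_{ij}=sim(u_i,v_j),$$

where $f$ ranges over flows. The distance is $d=1-sim$.

Requiring equality in the flow constraints, as in [10], gives the same value. The distance is computed in polynomial time by solving one transportation problem for each pair of nodes of equal depth.

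Let $\alpha^u_1(x),\alpha^u_2(x),\dots$ be the weights on the path from a child of $u$ down to the leaf $x$. They are all zero if $x$ is not below $u$. Define

$$\mu_u(x)=\prod_l\alpha^u_l(x),\qquad w_{u,v}(x)=\prod_l\min(\alpha^u_l(x),\alpha^v_l(x)),\qquad \omega(u,v)=\sum_x\min(\mu_u(x),\mu_v(x)).$$

Thus $\mu_u$ is a probability vector; for a leaf it is the point mass at its label. The product of minima is familiar from adapted total variation [5].

**Lemma 1.** *$sim(u,v)\le\|w_{u,v}\|\le\omega(u,v)$.*

*Proof.* The second inequality holds term by term. A common label lies below exactly one pair $(u_i,v_j)$, so $\|w_{u,v}\|=\sum_{ij}\min(\alpha_i,\beta_j)\|w_{u_i,v_j}\|$. Every flow has $f_{ij}\le\min(\alpha_i,\beta_j)$, so the first inequality follows by induction. □

Let $\lambda_T(x,y)$ be the depth of the lowest common ancestor of $x$ and $y$ in $T$, or $-1$ if either label is absent. A set $A$ of labels common to $S$ and $T$ is an *agreement set* if $\lambda_S=\lambda_T$ on $A\times A$. This is a leveled version of an agreement subtree [21]. Let $agr(S,T)$ be the maximum of $w_{S,T}(A)$ over agreement sets.

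**Lemma 2.** *$d(S,T)\le1-agr(S,T)\le2d(S,T)$.*

*Proof.* A set $A$ is an agreement set of $u,v$ exactly when the pairs $(u_i,v_j)$ with a label of $A$ below both nodes form a matching, and the part of $A$ below each such pair is an agreement set. Hence

$$agr(u,v)=\max_{\mathcal M}\sum_{(i,j)\in\mathcal M}\min(\alpha_i,\beta_j)\,agr(u_i,v_j),$$

where $\mathcal M$ ranges over matchings, and $agr=sim$ at leaves. The coefficients form a flow, so $agr\le sim$ by induction.

The $v_j$ have disjoint label sets, so $\sum_js_{ij}\le\sum_j\omega(u_i,v_j)\le1$. Likewise $\sum_is_{ij}\le1$. The pairs with $s_{ij}>1/2$ therefore form a matching. For an optimal flow $f$, induction gives

$$agr(u,v)\ge\sum_{s_{ij}>1/2}f_{ij}(2s_{ij}-1)\ge\sum_{ij}f_{ij}(2s_{ij}-1)\ge2\,sim(u,v)-1.\qquad\square$$

## 4 Sketching algorithms that do not depend on the data

### 4.1 Sampling one label at each level

Give $\Omega=U\times[0,1]$ the product of counting measure and Lebesgue measure. An internal node $u$ *accepts* the point $(x,t)$ if $t<\mu_u(x)$, and then passes control to its child above $x$. The points accepted by $u$ have measure one.

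Let $\Phi(u)$ be the set of sequences, one point per level, that are accepted on a walk from $u$ down to a leaf. Then $\Phi(T)\subseteq\Omega^h$ has measure one. Let $K(u,v)$ be the measure of $\Phi(u)\cap\Phi(v)$.

**Lemma 3.** *For trees of height $h$, $sim(S,T)^h\le K(S,T)\le sim(S,T)$.*

*Proof.* At height one, $K=\omega=sim$. At larger heights, $K(u,v)=\sum_{ij}g_{ij}K(u_i,v_j)$, where

$$g_{ij}=\sum_{x\text{ below }u_i\text{ and }v_j}\min(\mu_u(x),\mu_v(x)).$$

The matrix $g$ is a flow, so the upper bound follows by induction.

For the lower bound, let $f$ be an optimal flow. By Lemma 1, $g_{ij}\ge\min(\alpha_i,\beta_j)\,\omega(u_i,v_j)\ge f_{ij}s_{ij}$. Since $\sum f_{ij}\le1$, induction and Jensen's inequality give

$$K(u,v)\ge\sum_{ij}f_{ij}s_{ij}^h\ge\Big(\sum_{ij}f_{ij}s_{ij}\Big)^h.\qquad\square$$

**Remark 1.** A simple variant uses only $h$ min-hashes. With fresh randomness at each depth, move from $u$ to the child above $MH(\mu_u)$, and output the leaf reached. For two nodes, the joint law of the chosen children is a flow. By (1) and Lemma 1 it gives the pair $(i,j)$ mass at least $g_{ij}/(2-sim(u,v))$. The proof above, with the convex function $s^h/(2-s)^{h-1}$, shows that trees of similarity $s$ produce the same leaf with probability between $(s/(2-s))^h$ and $s$.

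### 4.2 Connections to Locality-Sensitive Hashing

Fix an integer $k$. Draw an infinite sequence of independent uniform points of $\Omega^{hk}$, and hash $T$ to the index of the first point in $\Phi(T)^k$. Two trees collide with probability $K^k/(2-K^k)$. By Lemma 3 this function is sensitive with

$$p_1=\tfrac12(1-\delta)^{hk},\qquad p_2=\epsilon^k. \tag{3}$$

Its exponent tends to $\rho^*$ as $k\to\infty$.

To attain $\rho^*$ efficiently we use the branching process of [9]. For each finite sequence $\sigma$ of points, let $\Pi_\sigma$ be an independent Poisson process of unit intensity on $\Omega$.

**Algorithm 1** Keys$(T)$

1. Start with the single pair (empty sequence, root of $T$).
2. Repeat $hk$ times. Replace each current pair $(\sigma,u)$ by one pair $(\sigma\bullet\zeta,u')$ for every $\zeta\in\Pi_\sigma$ that $u$ accepts. Here $\bullet$ is concatenation, and $u'$ is the child that receives control, or the root if that child is a leaf.
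3. Return the sequences of the remaining pairs.

Each pair has one successor in expectation. Finding the successors requires the points of $\Pi_\sigma$ for at most $n$ labels. The expected running time is therefore polynomial in $n,h,k$.

**Lemma 4.** *The number $Z$ of keys shared by $S$ and $T$ satisfies $E[Z]=K(S,T)^k$ and $\Pr[Z>0]\ge K(S,T)^k/(hk+1)$.*

*Proof.* Consider a prefix accepted by both trees with $j$ steps remaining. Let $Z_j$ be its number of common completions, so $Z_0=1$. The variable $Z_j$ is a sum of independent variables $Z^\zeta_{j-1}$ over the Poisson points $\zeta$ in a set of measure at most one. Integrating over that set,

$$E[Z_j]=\int E[Z^\zeta_{j-1}]\,d\zeta\le1,\qquad \mathrm{Var}[Z_j]=\int E[(Z^\zeta_{j-1})^2]\,d\zeta.$$

Iterating the first identity shows that $E[Z]$ is the measure of $\Phi(S)^k\cap\Phi(T)^k$. The two identities together give $E[Z_j^2]\le(j+1)E[Z_j]$ by induction. Finally, $\Pr[Z>0]\ge E[Z]^2/E[Z^2]$. □

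**Theorem 1.** *For every $h\ge1$ and $0<\epsilon<1-\delta<1$, the $(\delta,\epsilon)$-near neighbor problem can be solved with query time $\tilde O((N/\epsilon)^{\rho^*})$, and with space and preprocessing time $\tilde O(N(N/\epsilon)^{\rho^*})$.*

*Proof.* Take $k=\lceil\ln N/\ln(1/\epsilon)\rceil$, which is $\tilde O(1)$. Build $\lceil2(hk+1)(1-\delta)^{-hk}\rceil$ independent tables. In each table, store a pointer to every database tree under each of its keys. A query goes through the trees stored under its own keys and stops at the first one within distance $1-\epsilon$.

By Lemmas 3 and 4, a tree within distance $\delta$ shares a key with the query in some table with probability at least $1-e^{-2}$. In each table, the expected number of encounters with trees at distance greater than $1-\epsilon$ is at most $N\epsilon^k\le1$. The bounds follow from $(1-\delta)^{-hk}=\epsilon^{-k\rho^*}\le(N/\epsilon)^{\rho^*}$. □

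### 4.3 A smaller exponent is not possible

We compare a few changed labels with $h$ different ways of making a tree far from itself, one for each level. A sketch must notice all $h$ of them, and each requires it to depend on further leaves.

Fix $s\in(1-\delta,1)$, $\eta\in(0,\epsilon)$ and an integer $t$. We use complete $b$-ary trees of height $h$ with uniform weights. In this subsection, $o(1)$ and $O(\cdot)$ refer to $b\to\infty$ with the other parameters fixed. Let $H$ be $(\delta,1-\epsilon,p_1,p_2)$-sensitive on these trees, with $|U|=b^{2h+1}$.

Let $V=[b]^h$ be the set of leaf positions, and let $X\in U^V$ be uniform. With probability $1-o(1)$, any $2b^h$ independent labels are distinct. A labeling $X$ with distinct entries defines a tree $T(X)$.

The matrix of collision probabilities is positive semidefinite. So there are Euclidean unit vectors $\phi(X)$ with

$$\langle\phi(X),\phi(Y)\rangle=\Pr[H(T(X))=H(T(Y))].$$

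Set $\phi(X)=0$ if $X$ repeats a label. Inner products and norms $\|\cdot\|_2$ of functions of $X$ are averaged over $X$.

We use the Efron–Stein decomposition [17, Section 8.3], applied to each coordinate of $\phi$. There is a unique expansion $\phi=\sum_{A\subseteq V}\phi_A$ in which $\phi_A$ depends only on the entries in $A$ and averages to zero over any one of them. The terms are orthogonal. Put $W_A=\|\phi_A\|_2^2$, so that $\sum_AW_A\le1$. If $Y$ is obtained from $X$ by resampling the entries in an independent random set $J$, then

$$E\langle\phi(X),\phi(Y)\rangle=\sum_AW_A\Pr[A\cap J=\emptyset]. \tag{4}$$

Resample each entry independently with probability $1-s$. With probability $1-o(1)$, at least a $1-\delta$ fraction of the entries are kept, and then the distance is at most $\delta$. Hence

$$p_1\le\sum_{|A|\le t}W_As^{|A|}+s^t+o(1). \tag{5}$$

Let $k_i(A)$ be the number of nodes of depth $i$ whose subtrees meet $A$. Say that $A$ *branches* at a node if it meets the subtrees of at least two of its children. Put $e_0(A)=k_1(A)$. For $1\le i<h$, let $e_i(A)$ be the number of nodes of depth $i$ at which $A$ branches. Then $e_i(A)\le k_{i+1}(A)-k_i(A)$, and so

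$$\sum_{i=0}^{h-1}e_i(A)\le|A|. \tag{6}$$

**Lemma 5.** *For each $0\le i<h$, $\;\sum_{|A|\le t}W_A\,\eta^{e_i(A)}\le p_2+o(1)$.*

*Proof.* For $i=0$, resample all the entries below each child of the root, independently for each child, with probability $1-\eta$. With probability $1-o(1)$ the two trees have $\omega<\epsilon$. Lemma 1 and (4) give the claim.

Now let $i\ge1$. Mark each node of depth $i$ independently with probability $1-\eta$. Call the marking *typical* if, at every node of depth $i-1$, the fraction of unmarked children is at most $\eta'=(\eta+\epsilon)/2$. By Chernoff and union bounds, this has probability $1-o(1)$. Fix a typical marking. All estimates below are uniform over such markings.

For each node of depth $i-1$, take the subtrees rooted at the children of its marked children, and permute them uniformly among their places. Each subtree moves rigidly. This defines a uniform element $\pi$ of a group of permutations of $V$. Any two given moved subtrees receive the same parent with probability at most $1/((1-\eta')b)=O(1/b)$.

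*Part 1: the trees $T(X)$ and $T(X\circ\pi)$ are far.* For a node $u$ of depth $i$ in $T(X)$, let $\kappa(u)$ be the largest fraction of its children that have a common parent in $T(X\circ\pi)$. Then $\kappa(u)=\max_v\omega(u,v)$, over nodes $v$ of depth $i$ in $T(X\circ\pi)$. Unfolding Definition 3 for $i$ levels and applying Lemma 1 shows that the similarity is at most the average of $\kappa(u)$.

Unmarked nodes contribute at most $\eta'$ to this average. For a marked node, $\kappa(u)^2$ is at most the probability that two independent uniform children of $u$ have a common parent afterwards. Hence $E[\kappa(u)^2]=O(1/b)$. By Markov's inequality, the similarity is below $\epsilon$ with probability $1-o(1)$.

For a function $\psi$ of $X$, write $(\pi\psi)(X)=\psi(X\circ\pi)$ and $\Gamma\psi=E_\pi[\pi\psi]$. Since $\Gamma$ averages over a group of isometries, it is an orthogonal projection. We have shown that

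$$\|\Gamma\phi\|_2^2=\langle\phi,\Gamma\phi\rangle\le p_2+o(1). \tag{7}$$

*Part 2: small sets that avoid branching at marked nodes do not notice $\pi$.* Trees are unordered, so $\tau\phi=\phi$ for every automorphism $\tau$ of the complete tree. By uniqueness of the decomposition, $\tau\phi_A=\phi_{\tau(A)}$. If $\pi$ preserves the depths of lowest common ancestors within $A$, then it agrees on $A$ with some automorphism. In that case $\langle\phi,\pi\phi_A\rangle=W_A$.

Let $\psi$ be the sum of $\phi_A$ over the sets with $|A|\le t$ that branch at no marked node. Such a set meets at most one child subtree of each marked node. So $\pi$ preserves its ancestor depths unless two of these subtrees receive the same parent, which has probability $O(t^2/b)$.

Let $\psi_\pi$ be the part of $\psi$ formed by the sets whose ancestor depths are not preserved. Then $E\|\psi_\pi\|_2^2=o(1)$, and

$$\langle\phi,\pi\psi\rangle=\|\psi\|_2^2-\|\psi_\pi\|_2^2+\langle\phi,\pi\psi_\pi\rangle\ge\|\psi\|_2^2-2\|\psi_\pi\|_2.$$

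Averaging over $\pi$ gives $\langle\Gamma\phi,\psi\rangle\ge\|\psi\|_2^2-o(1)$. Therefore

$$\|\Gamma\phi\|_2^2\ge2\langle\Gamma\phi,\psi\rangle-\|\psi\|_2^2\ge\|\psi\|_2^2-o(1).$$

Combine this with (7) and average over markings. A set $A$ branches at no marked node with probability $\eta^{e_i(A)}$, and atypical markings contribute $o(1)$. □

**Theorem 2.** *Fix $h\ge1$, $0<\epsilon<1-\delta<1$ and $p_1,p_2\in(0,1)$. Suppose that every finite set of trees of height $h$ admits a $(\delta,1-\epsilon,p_1,p_2)$-sensitive function. Then*

$$p_1\le p_2^{\min\{1,\rho^*\}}.$$

*This holds even if only complete trees with uniform weights are considered. Conversely, exponents arbitrarily close to $\min\{1,\rho^*\}$ are attainable.*

*Proof.* Let $\theta=\min\{1/h,\ \ln s/\ln\eta\}$. By (6), $s^{|A|}\le\prod_{i=0}^{h-1}(\eta^{e_i(A)})^\theta$. We have $h\theta\le1$ and $\sum_AW_A\le1$. So Hölder's inequality, (5) and Lemma 5 give

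$$p_1\le\prod_{i=0}^{h-1}\Big(\sum_{|A|\le t}W_A\eta^{e_i(A)}\Big)^\theta+s^t+o(1)\le(p_2+o(1))^{h\theta}+s^t+o(1).$$

Let $b\to\infty$, then $t\to\infty$, and then $s\to1-\delta$ and $\eta\to\epsilon$.

For the converse, use (3) when $\rho^*<1$. Exponent one is attained by the function that is constant with probability $1/2$ and injective otherwise. □

**Corollary 1.** *The least $D$ such that every finite set of trees of height $h$ embeds into $L_1$ with distortion at most $D$ is $D=h$.*

*Proof.* The map $T\mapsto\frac12\mathbf 1_{\Phi(T)}$ has distances $1-K$. By Lemma 3 these lie between $d$ and $hd$.

Conversely, suppose that every finite set embeds with distances between $d$ and $Dd$. A finite subset of $L_1$ is isometric to a subset of a finite-dimensional $\ell_1$ space. Cut each coordinate axis at the points of an independent unit-rate Poisson process, and hash a point to its cell. Points at distance $r$ collide with probability $e^{-r}$, so we may take $p_1=e^{-D\delta}$ and $p_2=e^{-(1-\epsilon)}$. Theorem 2 gives $D\delta/(1-\epsilon)\ge\min\{1,\rho^*\}$. Put $1-\epsilon=2h\delta$ and let $\delta\to0$. Then $\rho^*\to1/2$, and $D\ge h$ follows. □

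## 5 Sketching algorithms for trees of unbounded height

The sketches of Section 4 record a label at every level. We now compare each tree with a *pivot* tree $C$, and record just two labels that the tree and the pivot group differently. The difficulty is to choose these labels in a stable way. We first deal with the weights and then with the grouping.

### 5.1 Sketching the weights

We round logarithms with a random shift, as in consistent weighted sampling [12]. Let $\xi_1,\dots,\xi_h$ be independent and uniform in $[0,1)$. Define

$$B(T)=\Big(x,\ \big\lfloor\tfrac12\ln\alpha^T_1(x)+\xi_1\big\rfloor,\dots,\big\lfloor\tfrac12\ln\alpha^T_h(x)+\xi_h\big\rfloor\Big),\qquad x=MH(\mu_T).$$

**Lemma 6.** *$1-\|w_{S,T}\|\le\Pr[B(S)\ne B(T)]\le4\,d(S,T)$.*

*Proof.* Write $w=w_{S,T}$. For a common label $x$, put

$$\nu_x=\sqrt{\mu_S(x)\mu_T(x)},\qquad\Lambda_x=\tfrac12\sum_l\big|\ln\alpha^S_l(x)-\ln\alpha^T_l(x)\big|.$$

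Then $w(x)=\nu_xe^{-\Lambda_x}$ and $\sum_x\nu_x\le1$.

Both min-hashes equal $x$ with probability at most $\nu_x$. Given this event, all the integer parts agree with probability at most $e^{-\Lambda_x}$. This proves the first inequality.

Given the same event, some integer part differs with probability at most $\min(1,\Lambda_x)\le2(1-e^{-\Lambda_x})$. By (2) and Lemma 1,

$$\Pr[B(S)\ne B(T)]\le2(1-\omega(S,T))+2\sum_x(\nu_x-w(x))\le4(1-\|w\|)\le4\,d(S,T).\qquad\square$$

### 5.2 Two labels witness a difference in grouping

Let $L$ be the set of labels common to $T$ and $C$, and let $z\ge0$ be any vector on $L$. For $x\in L$ and $1\le i\le h$, define the *cell* and the *row* of $x$ at level $i$ by

$$P_i(x)=\{y\in L:\lambda_T(x,y)\ge i,\ \lambda_C(x,y)\ge i\},$$
$$R_i(x)=\{y\in L:\lambda_T(x,y)\ge i,\ \lambda_C(x,y)\ge i-1\}.$$

At each level the cells partition $L$, and so do the rows. They are nested: $P_i(x)\subseteq R_i(x)$ and $R_{i+1}(x)\subseteq P_i(x)$.

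For $z(x)>0$, put

$$q_i(x)=\frac{z(P_i(x))}{z(R_i(x))},\qquad G_i(x)=q_1(x)\cdots q_i(x),\qquad G_0(x)=1.$$

Call the ordered pair $(x,y)$ a *witness of level $i$* if $y\in R_i(x)\setminus P_i(x)$. Equivalently, $\lambda_T(x,y)>\lambda_C(x,y)=i-1$. Give this pair the mass

$$m_z^{T,C}(x,y)=\frac{z(x)\,z(y)\,G_{i-1}(x)}{z(R_i(x))}.$$

All other pairs, and all pairs with $z(x)z(y)=0$, have mass zero. In words, we choose $x$ according to $z$, draw a label from its row at each level in turn, and stop at the first draw that falls outside its cell.

The function $G_{i-1}$ is constant on each row of level $i$, so $m_z^{T,C}$ is symmetric in $x$ and $y$. Summing over $y$ gives

$$\sum_{y\in R_i(x)\setminus P_i(x)}m_z^{T,C}(x,y)=z(x)\big(G_{i-1}(x)-G_i(x)\big). \tag{8}$$

The total over all levels is $z(x)(1-G_h(x))$.

**Lemma 7.** *Some agreement set $A$ of $T$ and $C$ satisfies $z(A)\ge\|z\|-\|m_z^{T,C}\|-\|m_z^{C,T}\|$.*

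*Proof.* Exchanging $T$ and $C$ gives the same cells, a second system of rows, and quantities $G_i'$. For every level and every row of positive mass in either system, independently select one of its cells with probability proportional to its mass. Let $A$ consist of the labels $x$ with $z(x)>0$ whose cell is selected by both of its rows at every level.

The two labels of a witness, for either order of the trees, lie in different cells of one row. They cannot both belong to $A$, so $A$ is an agreement set. Moreover,

$$\Pr[x\in A]=G_h(x)G_h'(x)\ge1-(1-G_h(x))-(1-G_h'(x)).$$

Multiply by $z(x)$, sum over $x$, and use (8). □

The next lemma is the reason that the height disappears. A label affects the witnesses at every level, but its effects sum to a telescoping series.

**Lemma 8.** *For all $z,z'\ge0$ on $L$, $\;\|m^{T,C}_z-m^{T,C}_{z'}\|\le5\|z-z'\|$.*

*Proof.* Write $m=m_z^{T,C}$. Each entry $m(x,y)$ is continuous on the closed orthant. Indeed, it is at most $\min(z(x),z(y))$, and all its denominators are at least $z(x)$. It therefore suffices to show that $\|\partial m/\partial z(v)\|\le5$ for every $v\in L$ when all entries of $z$ are positive.

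An entry of level $j$ is the product of the factors $z(x)z(y)$, $\;1/z(R_j(x))$ and $q_1(x),\dots,q_{j-1}(x)$. For each factor, we multiply the entry by the absolute value of the factor's logarithmic derivative. We bound the sum of these terms over all entries.

By symmetry and (8), the factors $z(x)z(y)$ contribute $2\sum_ym(v,y)/z(v)\le2$.

Now fix a level $i$. The factors $1/z(R_i(x))$ and $q_i(x)$ depend on $z(v)$ only if $x\in R=R_i(v)$. Put $G=G_{i-1}(v)$ and $q=q_i(v)$. For each cell $P\subseteq R$ of level $i$, put $q_P=z(P)/z(R)$.

By (8), the entries of level $i$ with $x\in R$ have total mass $G\,z(R)(1-\sum_Pq_P^2)$. Their factor $1/z(R)$ thus contributes

$$G\Big(1-\sum_Pq_P^2\Big).$$

The factor $q_i(x)$ occurs in entries of level greater than $i$. By (8), those with $x\in P$ have total mass at most $z(P)\,G\,q_P$. The absolute logarithmic derivative of $q_P$ is $(1-q)/z(P)$ for $P=P_i(v)$, and $1/z(R)$ for the other cells. These factors contribute at most

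$$Gq(1-q)+G\sum_{P\ne P_i(v)}q_P^2.$$

The two contributions of level $i$ add up to at most

$$G(1-q)(1+2q)\le3\big(G_{i-1}(v)-G_i(v)\big).$$

Summing over $i$ gives at most $3$, and the total is at most $5$. □

### 5.3 Bounds on the matching probability

Take $z=w_{T,C}$ and define $M^{T,C}=m_z^{T,C}+m_z^{C,T}$. Then $M^{T,C}=M^{C,T}$ and $\|M^{T,C}\|\le2$. The vector $M^{T,C}$ is supported on pairs with $\lambda_T(x,y)\ne\lambda_C(x,y)$. Lemmas 2 and 7 give

$$d(T,C)\le1-agr(T,C)\le\big(1-\|w_{T,C}\|\big)+\|M^{T,C}\|. \tag{9}$$

Let $F_C(T)$ be the vector indexed by triples that has the entry $M^{T,C}(x,y)$ at $(x,y,\lambda_T(x,y))$ and is zero elsewhere.

**Algorithm 2** $H_C(T)$

1. Compute $F_C(T)$.
2. Form a probability vector $\hat F_C(T)$ from $F_C(T)/2$ by putting the remaining mass on one extra coordinate.
3. Return $\big(B(T),\,MH(\hat F_C(T))\big)$, with independent randomness for the two parts.

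The algorithm takes time polynomial in $n$ and $h$. By (2),

$$\tfrac14\|F_C(S)-F_C(T)\|\le\Pr\big[MH(\hat F_C(S))\ne MH(\hat F_C(T))\big]\le\|F_C(S)-F_C(T)\|. \tag{10}$$

**Lemma 9.** *For all trees $S,T,C$, $\;\Pr[H_C(S)\ne H_C(T)]\le44\,d(S,T)$.*

*Proof.* Let $A$ be an agreement set of $S,T$ that attains $agr(S,T)$. Put

$$z(x)=\prod_l\min\big(\alpha^S_l(x),\alpha^T_l(x),\alpha^C_l(x)\big)\quad\text{for }x\in A,$$

and $z(x)=0$ otherwise. Suppose that we use this $z$ in place of $w_{T,C}$ and $w_{S,C}$ when constructing $F_C(T)$ and $F_C(S)$. The construction depends only on $z$ and on ancestor depths within its support, where $\lambda_S=\lambda_T$. So both trees yield the same vector $F$.

For a label $x$, let $I_T$ be the box $\prod_l[0,\alpha^T_l(x)]$, and define $I_S$ and $I_C$ in the same way. If $x\in A$, then

$$0\le w_{T,C}(x)-z(x)=\mathrm{vol}\big((I_T\cap I_C)\setminus I_S\big)\le\mathrm{vol}(I_T\setminus I_S)=\mu_T(x)-w_{S,T}(x).$$

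If $x\notin A$, the difference lies between $0$ and $\mu_T(x)$. By Lemma 2,

$$\|w_{T,C}-z\|\le1-agr(S,T)\le2\,d(S,T).$$

Applying Lemma 8 to both orders of $T$ and $C$ gives $\|F_C(T)-F\|\le20\,d(S,T)$. The same holds for $S$. Hence $\|F_C(S)-F_C(T)\|\le40\,d(S,T)$. Lemma 6 and (10) complete the proof. □

**Lemma 10.** *Let $Q$ be any tree, and let $C$ and $T$ be drawn independently and uniformly from any nonempty finite collection of trees. Then*

$$\Pr[H_C(Q)\ne H_C(T)]\ge\tfrac1{13}E[d(Q,T)],$$

*where the probability is over $C$, $T$ and the hash function.*

*Proof.* Let $S$ be a third independent sample. If $\lambda_S(x,y)\ne\lambda_T(x,y)$, then $F_C(S)$ and $F_C(T)$ place the mass of $(x,y)$ on different coordinates. Since $S$ and $T$ are exchangeable,

$$E\|F_C(S)-F_C(T)\|\ge2\,E\sum_{x,y}M^{T,C}(x,y)\,\mathbf 1[\lambda_S(x,y)\ne\lambda_T(x,y)].$$

Since $M^{T,C}=M^{C,T}$, the right side equals

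$$E\sum_{x,y}M^{T,C}(x,y)\Big(\mathbf 1[\lambda_S(x,y)\ne\lambda_T(x,y)]+\mathbf 1[\lambda_S(x,y)\ne\lambda_C(x,y)]\Big).$$

On the support of $M^{T,C}$ we have $\lambda_T\ne\lambda_C$, so at least one indicator equals one. Thus $E\|F_C(T)\|=E\|M^{T,C}\|\le E\|F_C(S)-F_C(T)\|$.

Put $\Delta=E\|F_C(Q)-F_C(T)\|$. The triangle inequality through $F_C(Q)$ now gives $E\|F_C(T)\|\le2\Delta$. A second application gives

$$E\|M^{Q,C}\|=E\|F_C(Q)\|\le\Delta+E\|F_C(T)\|\le3\Delta.$$

Let $p$ be the probability in the statement. By (10), $\Delta\le4p$. By Lemma 6, $E[1-\|w_{Q,T}\|]\le p$. Apply (9) to $Q$ and $C$, and use that $C$ and $T$ have the same law. This yields $E[d(Q,T)]\le p+12p$. □

### 5.4 Connections to near neighbor search

We split the database recursively, with a new pivot in every bucket. The constant below is not optimized.

**Theorem 3.** *For every $h\ge1$ and $0<\epsilon<1-\delta<1$, the $(\delta,\epsilon)$-near neighbor problem can be solved with query time $\tilde O(N^\rho)$, and with space and preprocessing time $\tilde O(N^{1+\rho})$, where*

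$$\rho=\frac{1300}{c},\qquad c=\frac{1-\epsilon}{\delta}.$$

*Proof.* If $c\le1300$, scan the database. Otherwise put

$$\delta'=44\delta,\qquad\gamma=\frac{1-\epsilon}{14},\qquad k=\Big\lceil\frac2\gamma\ln(2N)\Big\rceil.$$

Then $\delta'<0.034$, $\;\delta'/\gamma=616/c<1/2$, and $k=\tilde O(1)$.

Start with the whole database as a single bucket at level zero. Every nonempty bucket stores a uniformly random member $C$ as its pivot. A bucket at a level less than $k$ is split by the values of a fresh function $H_C$. A query $Q$ follows its own hash values for as long as they lead to nonempty buckets. It reports any pivot on the way that is within distance $1-\epsilon$. One such structure takes space and preprocessing time $\tilde O(N)$, and query time $\tilde O(1)$.

Let $T^*$ be a database tree with $d(Q,T^*)\le\delta$. Call a bucket *good* if at least $1/14$ of its members are within distance $1-\epsilon$ of $Q$. Suppose that the current bucket $\mathcal B$ contains $T^*$ and is not good. Its average distance from $Q$ is then at least $13\gamma$. By Lemmas 9 and 10, the next bucket $\mathcal B'$ satisfies

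$$\Pr[T^*\in\mathcal B']\ge1-\delta',\qquad E|\mathcal B'|\le(1-\gamma)|\mathcal B|.$$

We claim that from a bucket $\mathcal B\ni T^*$ with $j$ splits remaining, the path of $Q$ meets a good bucket with probability at least

$$(1-\delta')^j-(1-\gamma)^j|\mathcal B|.$$

This is immediate if $j=0$ or if $\mathcal B$ is good. Otherwise, by induction, the probability is at least

$$E\Big[\mathbf 1[T^*\in\mathcal B']\,(1-\delta')^{j-1}-(1-\gamma)^{j-1}|\mathcal B'|\Big],$$

and the claim follows from the two bounds on $\mathcal B'$.

We have $(1-\gamma)/(1-\delta')\le1-(\gamma-\delta')\le e^{-\gamma/2}$. By the choice of $k$, it follows that $(1-\gamma)^kN\le\frac12(1-\delta')^k$. The pivot of the first good bucket is a valid answer with probability at least $1/14$. One structure therefore succeeds with probability at least $(1-\delta')^k/28$.

Finally,

$$\frac{2\delta'}{\gamma(1-\delta')}\le\frac{1232}{0.966\,c}\le\rho,$$

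so $(1-\delta')^{-k}=O(N^\rho)$. Hence $O(N^\rho)$ independent structures give success probability $2/3$. □

## 6 Conclusions

For trees of uniform height with distinct leaf labels, the optimal exponent of locality-sensitive hashing with size-independent collision bounds is $\min\{1,\,h\ln\frac1{1-\delta}/\ln\frac1\epsilon\}$, and the $L_1$ distortion is $h$. Hashing relative to a random pivot gives exponent $O(\delta/(1-\epsilon))$ at every height. The two search bounds are incomparable, since only the first tends to zero with $\epsilon$. We leave open whether a data-dependent method can achieve exponent $O(\ln\frac1{1-\delta}/\ln\frac1\epsilon)$ with an absolute constant.
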